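\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\title{The Cost of Ignoring Jumps in Mean--Variance Hedging,\\
with a Jump-Invariant Actor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Li and Zhou (2024) found that jumps do not affect the parametrization of
the optimal policy in mean--variance portfolio selection, whereas their option
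hedging policy involves the whole L\'evy measure. We ask how much is lost by
keeping the diffusion parametrization for hedging. Performance is measured by
the mean squared hedging error of calls or puts, integrated over strikes with
weight $K^{-2}$. In every square-integrable exponential L\'evy jump-diffusion,
the error of the Black--Scholes policy with matched variance is at most
$e^{C\delta}/(1-p)$ times the minimal error. Here $p$ is the larger of the
shares of variance due to upward and to downward jumps, $\delta$ is the maturity
times the sum of the variance rate and the squared Sharpe ratio, and $C$ is an
absolute constant. The factor $1/(1-p)$ is sharp, and it is below two for
balanced jumps. Up to the factor $e^{C\delta}$, the Black--Scholes delta is also
never worse than the delta of the true model. For strongly one-sided jumps no
choice of volatility gives a bounded ratio, but one more parameter does: an
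explicit three-parameter family of policies comes within a factor
$Ce^{C\delta}$ of the minimal error for every L\'evy measure.
\end{abstract}

\section{Introduction}

An actor--critic algorithm can do no better than the best policy in the family
over which it searches. In continuous-time reinforcement learning (RL), as
developed in \cite{wzz} and \cite{jz}, that family is often read off from the
solution of a model. It therefore matters which features of the model the family
depends on, and what happens when they are wrong.

\cite{glz} study this issue for jumps. They show that the learning algorithms
designed for diffusions carry over to jump-diffusions, but that the
parametrizations in general do not. Their two applications illustrate both
possibilities. In mean--variance (MV) portfolio selection, the L\'evy measure
enters the optimal policy only through the total variance, so the diffusion
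actor of \cite{wz} remains exact. In MV option hedging, the optimal policy
depends on the entire L\'evy measure, and they obtain a finite-dimensional actor
by assuming Gaussian log-jumps. This suggests a quantitative question. Does the
invariance found in the first application survive in the second \emph{up to a
constant factor}, uniformly over all L\'evy measures? We ask for a multiplicative
bound because the minimal hedging error is often very small, and an additive
bound would then say little.

We give two answers, both for the hedging error averaged over strikes. The first
concerns the Black--Scholes (BS) actor, which knows only the drift and the total
variance. Its error is at most $e^{C\delta}/(1-p)$ times the minimal one, where
$p$ is the larger of the variance shares of upward and downward jumps and
$\delta$, defined in \eqref{eq:par}, is proportional to the maturity
(Theorem~\ref{thm:main}). No assumption is made on the size, activity or tails
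of the jumps beyond a finite second moment. The factor $1/(1-p)$ cannot be
improved (Theorem~\ref{thm:sharp}). The main step is an identity which shows
that the delta of the wrong model is, up to the factor $e^{C\delta}$, at least as
good as the delta of the right one (Theorem~\ref{thm:delta}).

The second answer removes the dependence on $p$. As $p\uparrow1$, the loss of the
BS actor is unbounded however its volatility is tuned. We enlarge the family by
one parameter, a single jump size. The resulting three-parameter family contains,
for every market, a policy whose error is at most $Ce^{C\delta}$ times the
minimal one (Theorem~\ref{thm:univ}).

Four earlier works are closest to ours.
(1) \cite{hkk} compute the variance-optimal hedge and its error in exponential
L\'evy models by Laplace transforms. We use their representation, and the
completion of squares in Proposition~\ref{prop:err} is standard
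\citep{schweizer}.
(2) \cite{denkl} derive double-integral formulas for the errors of delta
strategies. In numerical examples they find that the BS hedge is close to optimal
and beats the model delta. For an at-the-money option in a CGMY model with
diffusion, the errors of the optimal hedge, the BS hedge at implied volatility
and the model delta are $12.57$, $14.68$ and $16.41$.
Theorems~\ref{thm:delta} and~\ref{thm:main} prove strike-averaged counterparts of
both observations.
(3) \cite{cdk} expand the errors of the optimal and BS hedges to second order
along a curve of models ending at Brownian motion, for smooth payoffs and under
higher moment assumptions. Their results apply to a single claim but are
asymptotic. Ours are inequalities, and they cover rare large jumps, for which the
worst case is approached.
(4) \cite{ai} bound the difference between the locally risk-minimizing hedge
ratio and the model delta in terms of moneyness. Their estimates concern hedge
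ratios, while ours are relative to the minimal hedging error.
We are not aware of an earlier bound on the ratio of hedging errors that is
uniform in the L\'evy measure.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:bs} treats the BS
actor and Section~\ref{sec:univ} the three-parameter actor.
Section~\ref{sec:con} concludes, and the proofs are collected in the appendix.

\section{Problem Formulation and Preliminaries}\label{sec:form}

Throughout, $C$ and $c$ denote positive absolute constants whose values may
change from line to line. They never depend on the market or on the maturity.

\subsection{Mean--variance hedging}

We use the market of \citet[Section 6]{glz}, with all quantities discounted. The
stock price, and the wealth generated by holding the dollar amount $a_t$ in the
stock, satisfy
\[
\frac{dS_t}{S_{t-}}=\mu\,dt+\sigma\,dW_t+\int_\R(e^z-1)\widetilde N(dt,dz),
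\qquad dX_t=a_t\frac{dS_t}{S_{t-}}.
\]
Here $\sigma>0$, and the compensated Poisson random measure $\widetilde N$ has a
L\'evy measure $\nu$ with $\sigma_J^2:=\int(e^z-1)^2\nu(dz)<\infty$. A predictable
control is admissible if $\E\int_0^Ta_t^2dt<\infty$. The seller of a put with
strike $K$ minimizes $\E[(X_T-(K-S_T)^+)^2]$. By put--call parity, all our
results apply to calls as well. Set
\begin{equation}\label{eq:par}
v=\sigma^2+\sigma_J^2,\qquad \eta=\frac{\mu}{v},\qquad
\delta=(1+\eta^2)vT,\qquad f(t)=e^{-\eta^2v(T-t)}.
\end{equation}
We abbreviate the remaining variance by $s=v(T-t)$.

Let $Y>-1$ be a random variable whose law $m$ records how the variance is
distributed over relative jump sizes, with the Brownian part placed at zero.
Writing $\av{\cdot}$ for the expectation over $Y$, this means
\[
\av{F(Y)}=\frac1v\Big(\sigma^2F(0)+\int_\R F(e^z-1)(e^z-1)^2\nu(dz)\Big).
\]
Thus $m$ is Kolmogorov's canonical measure of the return process, normalized.
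Define
\[
p=\max\{m(Y>0),\,m(Y<0)\}<1 .
\]

\subsection{The actors}

For $\xi\in\R$, put $u=\frac12+i\xi$ and $q=|u|^2=\xi^2+\frac14=-u(u-1)$. For
$y>-1$, define the following functions of $\xi$:
\[
d_y=\frac{(1+y)^u-1}{y},\qquad e_y=d_y-u,\qquad k_y=\frac{e_y}{y},\qquad
\psi_y=k_y-\eta e_y .
\]
At $y=0$ they are extended by continuity, so that $d_0=u$, $e_0=0$ and
$k_0=-q/2$. Further let
\[
\hat e=\av{e_Y},\qquad \psi=\av{\psi_Y},\qquad \varphi=e^{s\psi},\qquad
\varphi_y=e^{s\psi_y}.
\]
For a function $F$ of $\xi$, write
\[
(\cT_KF)(S)=-\frac1{2\pi}\int_\R S^uK^{1-u}F\,\frac{d\xi}{q},\qquad
\|F\|^2=\int_\R|F|^2\frac{d\xi}{q^2}.
\]
Since $\frac1{2\pi}\int e^{i\xi\omega}q^{-1}d\xi=e^{-|\omega|/2}$, we have
$K+\cT_K1=(K-S)^+$. Define $h=K+\cT_K\varphi$ and $h^y=K+\cT_K\varphi_y$, and let
\[
D_yh(t,S)=\frac{h(t,S(1+y))-h(t,S)}{y},\qquad D_0h=S\partial_Sh .
\]
We compare the feedback controls $a_t=\cM(t,S_{t-},X_{t-})$ given by
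\begin{align}
\cM^*&=\av{D_Yh}-\eta(x-h),\label{eq:opt}\\
\cM^\Delta&=D_0h-\eta(x-h),\notag\\
\cM^y&=D_yh^y-\eta(x-h^y).\label{eq:My}
\end{align}
The first is the optimal hedge, which is also the mean of the optimal stochastic
policy in \cite{glz}. The second uses the correct price function $h$ but hedges
with its delta. We call it the \emph{model delta}.

The function $h^0$ is the BS price with variance rate $v$. Hence $\cM^0$, the
\emph{BS actor}, is what \eqref{eq:opt} becomes in a market with the same $\mu$
and $v$ and no jumps. When $\mu=0$ it is the usual delta hedge. For $y\ne0$,
expanding the exponential gives
\begin{equation}\label{eq:poisson}
h^y(t,S)=\sum_{n\ge0}e^{-\vartheta}\frac{\vartheta^n}{n!}
\big(K-S(1+y)^ne^{-\vartheta y}\big)^+,\qquad
\vartheta=\frac{s(1-\eta y)}{y^2}.
\end{equation}
If $\eta y<1$, this is the replication price in the complete market that has
drift $\mu$ and jumps by the fraction $y$ at rate $v/y^2$. We never assume that
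$1-\eta y$ or $1-\eta Y$ is positive, so signed pricing measures are allowed.

We record some bounds on these objects. It is convenient to describe a jump by
any of the three coordinates
\[
y,\qquad z=\log(1+y),\qquad \chi=\tanh(z/4)\in(-1,1),
\qquad\text{so that}\quad \frac1y=\frac{(1-\chi)^2}{4\chi}.
\]
Let $P_\chi(\xi)$ be the characteristic function of the probability density
proportional to $\sinh(|\omega|/2)$ on the interval between $0$ and $z$, with
$P_0=1$.

\begin{lemma}\label{lem:ker}
For all $y,y'>-1$ and $\xi\in\R$:
\begin{enumerate}[(i)]
\item $|d_y|\le2|u|\wedge|\chi|^{-1}$, $\ |e_y|\le3|u|$, $\ |k_y|\le2q$ and
$\re k_y=-\frac12|d_y|^2$;
\item $|e_y|\ge\frac14|u|\,(1\wedge|uy|)$;
\item $\partial_\chi e_y=-2qP_\chi$ and $|P_\chi|\le C/(1+|u\chi|)$;
\item $\displaystyle|e_y-e_{y'}|+\frac{|k_y-k_{y'}|}{|u|}
\le\frac{Cq\,|\chi-\chi'|}{1+|u|(|\chi|+|\chi'|)}$;
\item $|\partial_uk_y-i\xi-e_y|+|\partial_ue_y|\le C(1\wedge|uy|)$.
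\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:phi}
If $\eta y\ge\frac12$, then $\eta y|d_y|^2\le9(1+\eta^2)$. For any law of $Y$,
including point masses,
\[
e^{-C(\delta+sq)}\le|\varphi|\le
e^{C\delta}\exp\big(-\tfrac s4\av{|d_Y|^2}\big).
\]
\end{lemma}

\subsection{The strike-averaged hedging error}

Let $\Err_K(\cM)$ be the mean squared error of the actor $\cM$ for the strike $K$,
starting from the optimal capital $X_0=h(0,S_0)$. Our criterion is
\[
\cE(\cM)=\int_0^\infty\Err_K(\cM)\,\frac{dK}{K^2}.
\]
The weight is the one used to replicate the log contract. Each option is hedged
separately, so errors at different strikes do not offset each other.
\cite{glz} also average over moneyness in their experiments, with a different
weight. Remark~\ref{rem:single} shows that some averaging is necessary for
Theorem~\ref{thm:main}.

Each actor above has the form $\eta(K-x)+\cT_Kb$, where $b$ is respectively
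\[
b^*=(\eta+u+\hat e)\varphi,\qquad b^\Delta=(\eta+u)\varphi,\qquad
b^y=(\eta+d_y)\varphi_y .
\]

\begin{proposition}\label{prop:err}
For any initial capital and any admissible control, $Z_t=X_t-h(t,S_t)$ satisfies
\begin{equation}\label{eq:square}
\E Z_T^2=f(0)Z_0^2+v\,\E\int_0^Tf(t)
\av{\big(a_t+\eta Z_t-D_Yh(t,S_t)\big)^2}dt .
\end{equation}
The actors $\cM^*,\cM^\Delta,\cM^y$ are admissible, and $\cM^*$ is optimal. For
each of them,
\begin{equation}\label{eq:R}
\cE(\cM)=\frac{vS_0}{2\pi}\int_0^Te^{\mu t}f(t)\,R\,dt,\qquad
R=\av{\|b-(\eta+d_Y)\varphi\|^2}.
\end{equation}
\end{proposition}

We write $R^*,R^\Delta,R^y$ for the corresponding error rates. They are bounded
in $t$ by Lemmas~\ref{lem:ker} and~\ref{lem:phi}, and
\begin{equation}\label{eq:rates}
R^*=\av{\|\varphi(e_Y-\hat e)\|^2},\qquad R^\Delta=\av{\|\varphi e_Y\|^2},
\qquad R=R^*+\|b-b^*\|^2 .
\end{equation}
All our upper bounds are proved for these rates at each $t<T$. They remain valid
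for any other common initial capital, which by \eqref{eq:square} adds the same
nonnegative amount to every error.

\begin{remark}
In the exploratory formulation of \cite{glz} with temperature $\theta$, an actor
$\cM$ is trained through the Gaussian policy $\mathcal N(\cM,\theta/(2vf(t)))$.
The exploratory generator is the average of the controlled generators, so the
computation behind \eqref{eq:square} only gains the term $\theta T/2$. The
entropy does not depend on $\cM$. Thus $\Err_K(\cM)-\Err_K(\cM^*)$ is also the
optimality gap in the entropy-regularized problem, at every temperature.
\end{remark}

\section{The Black--Scholes Actor}\label{sec:bs}

\subsection{Comparison with the model delta}

The model delta ignores jumps in the hedge ratio. The BS actor ignores them in
the price function too. The following identity shows that the second mistake
tends to compensate for the first.

\begin{lemma}\label{lem:stein}
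Let $\beta=\eta+\frac12$, $g=\varphi-\varphi_0$ and
$r=\av{\partial_u\psi_Y-i\xi-e_Y}$. For every $t<T$,
\begin{equation}\label{eq:stein}
R^0-R^\Delta=\int_\R\Big[\Big(\beta^2-\xi^2-\frac{3-q^{-1}}{s}\Big)|g|^2
+2\re\big(\bar g\varphi\,(\beta\hat e+i\xi r)\big)\Big]\frac{d\xi}{q^2}.
\end{equation}
\end{lemma}

The idea comes from Stein's method. If the price were an arithmetic L\'evy
martingale, the model delta of a call would be a tail probability of the
remaining increment, and the optimal hedge would be the same tail probability for
its zero-bias transform \citep{gr}. The Gaussian law is the fixed point of that
transform. We exploit this through a differential equation for the characteristic
function, in the manner of \cite{tikh}. The negative terms in \eqref{eq:stein}
absorb the others up to a relative error of order $\delta$.

\begin{theorem}\label{thm:delta}
In every market, $\cE(\cM^0)\le e^{C\delta}\,\cE(\cM^\Delta)$.
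\end{theorem}

\subsection{Comparison with the optimal hedge}

For a convex payoff, upward and downward jumps call for corrections to the delta
of opposite signs. The optimal hedge cannot make both. This limits its advantage
over the model delta, and hence over the BS actor.

\begin{theorem}\label{thm:main}
In every market,
\[
\cE(\cM^\Delta)\le\frac{e^{9\delta}}{1-p}\,\cE(\cM^*),\qquad
\cE(\cM^0)\le\frac{e^{C\delta}}{1-p}\,\cE(\cM^*).
\]
In particular, $\cE(\cM^0)\le2e^{C\delta}\cE(\cM^*)$ if upward and downward jumps
contribute equally to the variance, or if $\sigma_J\le\sigma$.
\end{theorem}

For the Merton model fitted to the S\&P 500 in \citet[Table 1]{glz}, one finds
$p\approx0.32$ and $1/(1-p)\approx1.5$, and a four-month option has
$\delta\approx0.05$. We have not computed $C$, so this gives the leading factor
and not a certified numerical bound for the BS actor.

\subsection{Effects of one-sided jumps}

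A learning algorithm may select a volatility other than $\sqrt v$. For a
measurable $\Sigma:[0,T)\to(0,\infty)$, let $\cM^{0,\Sigma}$ be the BS actor
with the remaining variance $s$ replaced by $\Sigma(t)$.

\begin{theorem}\label{thm:sharp}
Fix $v>0$ and $p\in(0,1)$. Consider the market in which $Y=y\neq0$ with
probability $p$ and $Y=0$ otherwise.
\begin{enumerate}[(i)]
\item For fixed $y$ and $\mu$, we have $\cE(\cM^0)/\cE(\cM^*)\to1/(1-p)$ as
$T\downarrow0$. For $p<\frac12$ and $0<y<1$, the same holds if $Y$ takes each of
the values $\pm y$ with probability $p$ and is zero otherwise.
\item For fixed $T$ and $\mu=-v/2$,
\[
\liminf_{y\to0}\ \inf_\Sigma\frac{\cE(\cM^{0,\Sigma})}{\cE(\cM^*)}
\ge1+\frac34\,\frac{p}{1-p}.
\]
\end{enumerate}
\end{theorem}

By (i), the constants $1/(1-p)$ and $2$ in Theorem~\ref{thm:main} are sharp. By
(ii), tuning the volatility removes at most a quarter of the worst-case excess
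$p/(1-p)$.

\begin{remark}\label{rem:single}
Theorem~\ref{thm:main} has no version that is uniform over individual strikes.
Take $\mu=0$, a single negative jump size, and $v>2\sigma^2$. Consider calls with
$L=\log K\to\infty$. The price $S_T$ is bounded by a multiple of
$e^{\sigma W_T}$. Hence the second moment of the payoff, and with it
$\Err_K(\cM^*)$, is at most $\exp(-(1+o(1))L^2/(2\sigma^2T))$. Choose a small
$t_0>0$ with $v(T-t_0)>2\sigma^2T$. For $t\le t_0$ and $S_t\in[S_0/2,2S_0]$, the
squared BS delta is at least $\exp(-(1+o(1))L^2/(v(T-t_0)))$. By the It\^o
isometry, the variance of the BS trading gains has a lower bound of the same
form. The triangle inequality now gives
$\Err_K(\cM^0)/\Err_K(\cM^*)\to\infty$.
\end{remark}

\section{A Jump-Invariant Parametrization}\label{sec:univ}

The optimal hedges determine the law of $Y$. Indeed, at $t=T$, $S=1$ and $K<1$ we
have $\av{D_Yh}=\av{(K-1-Y)^+Y^{-1}1_{Y<0}}$. Two derivatives in $K$ recover $m$
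on $(-1,0)$, and strikes $K>1$ recover it on $(0,\infty)$ in the same way. So the
family of optimal actors is infinite-dimensional. Nevertheless, the family
\eqref{eq:My}--\eqref{eq:poisson}, with the three parameters $(\eta,v,y)$, always
comes within a constant factor of the optimum.

\begin{theorem}\label{thm:univ}
In every market there is $y_*>-1$, depending only on the law of $Y$, such that
for all maturities
\[
\cE(\cM^{y_*})\le Ce^{C\delta}\,\cE(\cM^*).
\]
\end{theorem}

The parameter is explicit. Let $\zeta$ be the $\chi$-coordinate of $Y$, let
$\chi_1$ be a median of $\zeta$, and let
$B=\{|\zeta-\chi_1|\le|\chi_1|/4\}$. Then $y_*$ is the jump with coordinate
\begin{equation}\label{eq:choice}
\chi_*=\begin{cases}
0,&\text{if $\chi_1=0$ or $m(B)<\frac12$\quad(Case I)},\\
\av{\zeta\mid B},&\text{otherwise\quad(Case II)}.
\end{cases}
\end{equation}
Thus the BS actor already suffices unless half of the variance comes from jumps
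of one sign and comparable size.

The proof uses a lower bound on the risk created by two different jump sizes, and
an upper bound on the high frequencies of $\varphi$. We write $F\lesssim G$ for
$F\le Ce^{C\delta}G$, and set
\[
\rho(\chi,\chi')=\frac{(\chi-\chi')^2}{|\chi|+|\chi'|+\sqrt s}.
\]

\begin{lemma}\label{lem:lower}
For all $y,y'>-1$, we have
$\rho(\chi,\chi')\lesssim\|\varphi(e_y-e_{y'})\|^2$.
\end{lemma}

\begin{lemma}\label{lem:decay}
Let $\ell\in[0,1]$, and let $Y$ have any law with
$m(|\zeta|\le\ell)\ge\frac12$. Put $A=\{\xi:|u|\ell\le\frac18\}$. Then
\[
|\varphi|\lesssim e^{-csq}\ \text{ on }A,\qquad
\int_{A^c}\frac{d\xi}{q}\le C\ell,\qquad
\int_{A^c}|\varphi|\frac{d\xi}{q}\lesssim\frac{\ell^2}{\ell+\sqrt s}.
\]
\end{lemma}

Both lemmas adapt the Fourier estimates for concentration functions in
\cite{esseen}. The difficulty in Case II is that $\varphi_{y_*}$ does not decay,
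because a Poisson market lives on a lattice. The conditional mean in
\eqref{eq:choice} provides the cancellation needed at high frequencies.

\section{Conclusions}\label{sec:con}

The invariance to jumps that is exact in MV portfolio selection holds up to a
constant factor in MV hedging of vanilla options, once errors are averaged over
strikes. The sharp leading factor for the diffusion actor is $1/(1-p)$, and one
additional parameter gives a factor that does not depend on $p$. These results
bound the approximation error of an actor family. They do not address the
convergence of a learning algorithm within it. We do not know whether the factor
$e^{C\delta}$ in Theorem~\ref{thm:delta} can be removed, nor the best constant in
Theorem~\ref{thm:univ}.

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ker}]
(i) Taylor's formula gives
\begin{equation}\label{eq:taylor}
d_y=u\int_0^1(1+\alpha y)^{u-1}d\alpha,\qquad
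k_y=-q\int_0^1(1-\alpha)(1+\alpha y)^{u-2}d\alpha .
\end{equation}
Since $1+\alpha y\ge1-\alpha$, we get $|d_y|\le2|u|$, $|e_y|\le3|u|$ and
$|k_y|\le2q$. Also
$|d_y|\le(1+\sqrt{1+y})/|y|=(1-\chi)/(2|\chi|)\le1/|\chi|$. Finally,
$y^2|d_y|^2=2+y-2\re(1+y)^u=-2y^2\re k_y$.

(ii) We have $|1+uy|^2=1+y+qy^2$ and $|(1+y)^u|^2=1+y$. Hence
\[
|ye_y|\ge|1+uy|-\sqrt{1+y}=\frac{qy^2}{|1+uy|+\sqrt{1+y}}
\ge\frac{qy^2}{2(1+|uy|)},
\]
which implies the claim.

(iii) Differentiating \eqref{eq:taylor} and substituting
$1+\alpha y=e^\omega$, we obtain
\[
\partial_ye_y=-\frac{q}{y^2}\int_0^z2\sinh(\omega/2)e^{i\xi\omega}d\omega .
\]
As $y^{-2}\int_0^z2\sinh(\omega/2)d\omega=8y^{-2}\sinh^2(z/4)=2\,d\chi/dy$, the
formula follows. The density defining $P_\chi$ is monotone on its support, with
supremum $1/(2|\chi|)$. Integration by parts gives
$|P_\chi|\le1\wedge|\chi\xi|^{-1}$, and $|u\chi|\le|\chi\xi|+\frac12$.

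(iv) We first claim that
\begin{equation}\label{eq:deriv}
|\partial_\chi e_y|+\frac{|\partial_\chi k_y|}{|u|}\le\frac{Cq}{1+|u\chi|}.
\end{equation}
The first term is covered by (iii). If $|u\chi|\le1/20$, then $|\chi|\le1/10$ and
$|y|\le1/2$, and differentiating \eqref{eq:taylor} gives
$|\partial_\chi k_y|\le Cq|u|$. If $|u\chi|>1/20$, then differentiating
$k_y=e_y(1-\chi)^2/(4\chi)$ gives
$|\partial_\chi k_y|\le C|u|/\chi^2=C|u|q/|u\chi|^2$. This proves
\eqref{eq:deriv}.

Let $w=|\chi|+|\chi'|$. If $|u|w\le1$ or $|\chi-\chi'|\le w/2$, we integrate
\eqref{eq:deriv}. In the latter case all points between $\chi$ and $\chi'$ have
modulus at least $w/4$. If neither condition holds, then
$q|\chi-\chi'|/(1+|u|w)\ge|u|/4$, and (i) suffices.

(v) Both expressions vanish at $y=0$. For $y\ne0$, direct computation gives
\[
\partial_uk_y-i\xi-e_y=\frac12-\frac{y-z}{y^2}e^{uz},\qquad
\partial_ue_y=\frac zy e^{uz}-1 .
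\]
These are uniformly bounded, because $|e^{uz}|=e^{z/2}$. This settles the case
$|y|>1/2$, in which $|uy|>1/4$. For $|y|\le1/2$, use in addition
$(y-z)/y^2=\frac12+O(|y|)$, $z/y=1+O(|y|)$ and
$|e^{uz}-1|=|yd_y|\le2|uy|$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:phi}]
We have $|d_y|^2\le(4+2|y|)/y^2$. If $\eta y\ge1/2$, then $1/|y|\le2|\eta|$, so
$\eta y|d_y|^2\le8\eta^2+2|\eta|\le9(1+\eta^2)$. Therefore, for every $y$,
\[
\re\psi_y=-\tfrac12(1-\eta y)|d_y|^2\le-\tfrac14|d_y|^2+\tfrac92(1+\eta^2),
\]
which gives the upper bound. The lower bound follows from
$|\psi_y|\le2q+3|\eta u|\le C(q+\eta^2)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:err}]
Lemma~\ref{lem:phi} gives $|\varphi|\le e^{C\delta-\sigma^2(T-t)q/4}$. Thus $h$
is smooth for $t<T$ and continuous up to $T$, with $h(T,S)=(K-S)^+$ and
$|h-K|\le e^{C\delta}\sqrt{SK}$. Moreover $D_yh=\cT_K(d_y\varphi)$, which is
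bounded by a multiple of $\sqrt S$ uniformly in $y$ and in $t\le T'<T$.

The generator $\mathcal L$ of $S$ satisfies
$\mathcal LS^u=(\mu u+v\av{k_Y})S^u$. It follows that
$(\partial_t+\mathcal L)h=\mu\av{D_Yh}$. With $y=e^z-1$, It\^o's formula yields
\[
dZ=\mu\av{a-D_Yh}dt+\sigma(a-D_0h)\,dW+\int_\R y(a-D_yh)\widetilde N(dt,dz).
\]
The drift of $fZ^2$ is therefore
\[
fv\Big(\eta^2Z^2+2\eta Z\av{a-D_Yh}+\av{(a-D_Yh)^2}\Big)
=fv\av{(a+\eta Z-D_Yh)^2}.
\]
On $[0,T']$ the martingale part of $Z$ is square-integrable, and
$\E\sup_{t\le T}Z_t^2<\infty$. So the local martingale part of $fZ^2$ is a
martingale there. Taking expectations and letting $T'\uparrow T$ proves
\eqref{eq:square}.

For each of the three actors, $\sup_\xi\int_0^T|b|^2dt<\infty$. For $b^*$,
$b^\Delta$ and $b^0$ this follows from the Gaussian decay above, while $b^y$ is
bounded for $y\ne0$. By the Cauchy--Schwarz inequality,
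$\E\int_0^T|\cT_Kb(S_t)|^2dt<\infty$. The wealth equation is then linear with a
square-integrable forcing term, so the control is admissible. For $\cM^*$ we have
$a+\eta Z=\av{D_Yh}$, which minimizes the integrand in \eqref{eq:square}.

In general, $a+\eta Z-D_Yh=\cT_K\big(b-(\eta+d_Y)\varphi\big)$. Plancherel's
theorem in the variable $\log K$ gives
\[
\int_0^\infty|\cT_KF(S)|^2\frac{dK}{K^2}=\frac{S}{2\pi}\|F\|^2 .
\]
Now \eqref{eq:R} follows from Tonelli's theorem and $\E S_t=S_0e^{\mu t}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stein}]
Since $\eta+u=\beta+i\xi$, we have
$R^0=\av{\|(\beta+i\xi)g+e_Y\varphi\|^2}$. Thus
\begin{equation}\label{eq:expand}
R^0-R^\Delta=\int_\R\Big[(\beta^2+\xi^2)|g|^2
+2\re\big((\beta-i\xi)\bar g\,\hat e\varphi\big)\Big]\frac{d\xi}{q^2}.
\end{equation}
By Lemma~\ref{lem:ker}(i) and (v) we may differentiate under the average, so
$\partial_u\psi=i\xi+\hat e+r$. Also $\partial_u\psi_0=i\xi$ and
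$\partial_\xi=i\partial_u$. Hence
$\partial_\xi g=is\big(i\xi g+(\hat e+r)\varphi\big)$, that is,
\[
\hat e\varphi=-\frac is\,\partial_\xi g-i\xi g-r\varphi .
\]
Consequently,
\[
2\re(-i\xi\bar g\,\hat e\varphi)
=-\frac\xi s\,\partial_\xi|g|^2-2\xi^2|g|^2+2\re(i\xi\bar g\,r\varphi).
\]
Insert this in \eqref{eq:expand} and integrate the first term by parts, using
$\partial_\xi(\xi q^{-2})=-(3-q^{-1})q^{-2}$. There are no boundary terms, since
$g$ has Gaussian decay.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:delta}]
Put $V=\av{|e_Y|^2}^{1/2}$ and $\kappa=\sqrt{1+\eta^2}$. Then
$R^\Delta=\|\varphi V\|^2$, $s\kappa^2\le\delta$ and
$\beta^2\le\frac54\kappa^2$. By Lemma~\ref{lem:ker}(ii) and (v),
\begin{equation}\label{eq:res}
|\beta\hat e+i\xi r|\le C\kappa V .
\end{equation}
Let $I$ be the expression in square brackets in \eqref{eq:stein}.

Suppose first that $\xi^2\ge\beta^2+\frac14$. Then $q\ge\frac12$, so the
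coefficient of $|g|^2$ is at most $-1/s$. Maximizing over $|g|$ gives
\[
I\le-\frac{|g|^2}{s}+C\kappa V|\varphi||g|\le C\delta|\varphi|^2V^2 .
\]

Suppose next that $\xi^2<\beta^2+\frac14$, so that $q\le2\kappa^2$. By
Lemma~\ref{lem:ker}(iv), the inequality $|\chi|\le|y|$ and
Lemma~\ref{lem:ker}(ii),
\[
|k_y-k_0|\le Cq(1\wedge|uy|)\le C|u||e_y| .
\]
Hence $|\psi-\psi_0|\le C\kappa V$. As $V\le3|u|$, we also have
$s|\psi-\psi_0|\le C\delta$. It follows that
\[
|g|=|\varphi|\,\big|1-e^{s(\psi_0-\psi)}\big|\le Ce^{C\delta}s\kappa V|\varphi| .
\]
The coefficient of $|g|^2$ is at most $\beta^2+1/s$, because $q^{-1}\le4$.
Together with \eqref{eq:res}, this gives
$I\le C\delta e^{C\delta}|\varphi|^2V^2$.

Integrating over both regions, we obtain
$R^0\le(1+C\delta e^{C\delta})R^\Delta\le e^{2C\delta}R^\Delta$. The theorem
follows from \eqref{eq:R}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
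By Lemma~\ref{lem:ker}(i),
$|\varphi|^2=\exp\big(-s\av{(1-\eta Y)|d_Y|^2}\big)$. Define
\[
\Phi=\exp\big(-s\av{(1-\eta Y)^+|d_Y|^2}\big).
\]
Lemma~\ref{lem:phi} gives $\Phi\le|\varphi|^2\le e^{9\delta}\Phi$. Moreover,
\begin{equation}\label{eq:dsq}
|d_y|^2=\frac{(e^{z/2}-1)^2+2e^{z/2}(1-\cos\xi z)}{y^2},\qquad
|d_0|^2=\tfrac14+\xi^2 .
\end{equation}
So $\Phi$ is a positive multiple of the characteristic function of a symmetric
infinitely divisible law with a Gaussian component. It is integrable and has a
nonnegative Fourier transform. Hence $\int\Phi F_1\overline{F_2}\,d\xi\ge0$
whenever $F_1$ and $F_2$ are Fourier transforms of finite positive measures.

Write $\hat e=e^++e^-$ with $e^\pm=\av{e_Y1_{\pm Y>0}}$. By
Lemma~\ref{lem:ker}(iii), $e_y/q=-2\int_0^\chi P_\alpha\,d\alpha$. Thus
$-e^+/q$ and $e^-/q$ are Fourier transforms of finite positive measures, and
$\int\Phi\,e^+\overline{e^-}\,q^{-2}d\xi\le0$. The Cauchy--Schwarz inequality
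gives $|e^+|^2+|e^-|^2\le pV^2$, where again $V^2=\av{|e_Y|^2}$. Therefore
\[
\int_\R\Phi\,|\hat e|^2\frac{d\xi}{q^2}\le p\int_\R\Phi V^2\frac{d\xi}{q^2}.
\]
Since $V^2\ge|\hat e|^2$, we conclude that
\[
R^*=\int_\R|\varphi|^2(V^2-|\hat e|^2)\frac{d\xi}{q^2}
\ge(1-p)\int_\R\Phi V^2\frac{d\xi}{q^2}\ge(1-p)e^{-9\delta}R^\Delta .
\]
This proves the first inequality, and Theorem~\ref{thm:delta} gives the second.
In both special cases $p\le\frac12$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
(i) The rates depend on time only through $s\le vT$. By dominated convergence,
as $s\downarrow0$,
\[
R^0\to\av{\|e_Y\|^2}>0,\qquad R^*\to\av{\|e_Y\|^2}-\|\hat e\|^2 .
\]
In the first market, $\|\hat e\|^2=p^2\|e_y\|^2=p\av{\|e_Y\|^2}$. In the second,
$e_y/q$ and $e_{-y}/q$ are Fourier transforms of square-integrable functions
supported on opposite half-lines, by Lemma~\ref{lem:ker}(iii). They are
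orthogonal, so again $\|\hat e\|^2=p\av{\|e_Y\|^2}$. The claim follows from
\eqref{eq:R}.

(ii) The actor $\cM^{0,\Sigma}$ is admissible because BS put prices and deltas
are bounded. The derivation of \eqref{eq:R} applies to it, with
$b=(\eta+u)e^{-\Sigma(t)q/2}$. Here $\eta+u=i\xi$, so $b$ is purely imaginary. By
\eqref{eq:rates}, for every $\Sigma$,
\[
R\ge R^*+\|\re b^*\|^2 .
\]
Fix $s$ and $\xi$, and let $y\to0$. The binomial series gives
\[
\hat e=-\tfrac12pyq+O(y^2),\qquad \psi=-\tfrac12q-\tfrac i6\,pyq\xi+O(y^2).
\]
Hence $y^{-1}\re b^*\to-pq\varphi_0\big(\frac12-\frac16s\xi^2\big)$. By Fatou's
lemma and the second and fourth Gaussian moments,
\[
\liminf_{y\to0}\frac{\|\re b^*\|^2}{y^2}
\ge p^2\int_\R e^{-sq}\Big(\frac12-\frac{s\xi^2}6\Big)^2d\xi
=\frac{3p^2}{16}\int_\R e^{-sq}d\xi .
\]
On the other hand,
\[
\frac{R^*}{y^2}=p(1-p)\|\varphi k_y\|^2\to\frac{p(1-p)}4\int_\R e^{-sq}d\xi .
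\]
This convergence persists after integration in $t$, since
$|\varphi k_y|^2/q^2\lesssim e^{-(1-p)sq/2}$, which is integrable in $(t,\xi)$.
Another application of Fatou's lemma, now in $t$, completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lower}]
Assume $\chi>\chi'$. By Lemma~\ref{lem:ker}(iii),
\[
F:=\frac{e_{y'}-e_y}{q}=2\int_{\chi'}^{\chi}P_\alpha\,d\alpha
\]
is the Fourier transform of a positive measure $\lambda$ of mass
$2(\chi-\chi')$. We claim that a fixed fraction of this mass lies in an interval
$J$ of length $L=8(|\chi|+|\chi'|)+\sqrt s$.

If $|\chi|,|\chi'|\le\frac12$, all of it does. Indeed, $\lambda$ is supported in
the convex hull of $\{0,z,z'\}$, and $|z|\le5|\chi|$ when $|\chi|\le\frac12$.
Otherwise $L\ge4$. Let $\bar z$ be the point of $[z',z]$ nearest to zero. The
density $d\chi/dz$ is comparable to $e^{-|z|/2}$, so the mixing measure $d\alpha$
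gives a fixed fraction of its mass to jumps whose $z$-coordinate is within $1$ of
$\bar z$. Each law in the mixture gives mass at least $1-e^{-1/2}$ to points
within $1$ of its own endpoint $z$, because
$\sinh^2((|z|-1)/4)\le e^{-1/2}\sinh^2(|z|/4)$ for $|z|\ge1$. Thus any
$J\supset[\bar z-2,\bar z+2]$ works.

The function $(1-L|\xi|)^+$ has a nonnegative Fourier transform, which is at
least $(\cos1)/L$ on $[-L,L]$. Hence
\[
\int_{|\xi|\le1/L}|F|^2d\xi\ge\int_\R(1-L|\xi|)^+|F|^2d\xi
\ge\frac{\lambda(J)^2}{2L}\ge c\rho(\chi,\chi').
\]
For $|\xi|\le1/L$ we have $sq\le1+\delta$, so $1\lesssim|\varphi|^2$ there by
Lemma~\ref{lem:phi}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:decay}]
If $\ell=0$, then $A^c$ is empty. If $\ell>0$, let
$I_n=[n/\ell,(n+1)/\ell]$ for $n\in\mathbb Z$. Then
\begin{equation}\label{eq:cells}
q^{-1}\le\frac{C\ell^2}{1+n^2}\quad\text{on }I_n\cap A^c .
\end{equation}
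Summing over $n$ proves the second assertion. Since $|\varphi|\lesssim1$ and
$s\le\delta$, it also proves the third when $\sqrt s\le\ell$ or $\ell>\frac12$.
In the latter case $A$ is empty. So assume from now on that $\ell\le\frac12$.

For $|\chi|\le\ell$ we have $|z|\le5\ell$, and \eqref{eq:dsq} gives
$|d_y|^2\ge cz^{-2}\sin^2(\xi z/2)$, read as $c\xi^2/4$ at $z=0$. By
Lemma~\ref{lem:phi} and Jensen's inequality, with $z=\log(1+Y)$,
\[
|\varphi|\lesssim
\av{\exp\big(-csz^{-2}\sin^2(\xi z/2)\big)\ \Big|\ |\zeta|\le\ell}.
\]
On $A$ we have $|\xi z|\le5/8$, so
$|\varphi|\lesssim e^{-cs\xi^2}\lesssim e^{-csq}$. As $\xi$ ranges over $I_n$, the
angle $\xi z/2$ covers an interval shorter than $\pi$. Comparison with a Gaussian
integral over one period gives $\int_{I_n}|\varphi|\,d\xi\lesssim s^{-1/2}$. With
\eqref{eq:cells}, we get $\int_{A^c}|\varphi|q^{-1}d\xi\lesssim\ell^2/\sqrt s$,
which settles the case $\sqrt s>\ell$.
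\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:univ}]
Fix $t<T$. Write $d_*,e_*,\psi_*,\varphi_*$ for the quantities at $y=y_*$. By
\eqref{eq:R},
\begin{equation}\label{eq:split}
R^{y_*}\le2\av{\|\varphi(e_Y-e_*)\|^2}+2\|(\eta+d_*)(\varphi-\varphi_*)\|^2 .
\end{equation}
We show that $R^{y_*}\lesssim R^*$.

\medskip\noindent(1) \emph{Lower bounds on $R^*$.}
Let $\Lambda(\chi)=\av{\rho(\zeta,\chi)}$. The function $\rho(\chi,\chi')$
increases as $\chi'$ moves away from $\chi$. Indeed, its denominator is at least
$|\chi-\chi'|$ and changes at rate at most one. Also, $\rho(\chi,\chi')$ is
comparable to $w^2/(w+|\chi|+\sqrt s)$ with $w=|\chi-\chi'|$. This expression is
increasing in $w$, and grows by a factor of at most four when $w$ doubles.
Together with symmetry, this gives
\begin{equation}\label{eq:quasi}
\rho(\chi,\chi'')\le C\big(\rho(\chi,\chi')+\rho(\chi',\chi'')\big).
\end{equation}
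If $Y'$ is an independent copy of $Y$, then $2R^*$ is the mean of
$\|\varphi(e_Y-e_{Y'})\|^2$. Given $\zeta$, the median $\chi_1$ lies weakly
between $\zeta$ and $\zeta'$ with probability at least $\frac12$.
Lemma~\ref{lem:lower} therefore yields
\begin{equation}\label{eq:median}
\Lambda(\chi_1)\lesssim R^* .
\end{equation}

In Case I, let $\ell$ be a median of $|\zeta|$ and put $\varepsilon=1$. We have
$\rho(\chi_1,0)\le C\Lambda(\chi_1)$. This is trivial if $\chi_1=0$, and otherwise
it holds because $\rho(\zeta,\chi_1)\ge c\rho(\chi_1,0)$ on $B^c$ and
$m(B^c)>\frac12$. So $\Lambda(0)\le C\Lambda(\chi_1)$ by \eqref{eq:quasi}.
Moreover $\ell^2/(\ell+\sqrt s)\le2\Lambda(0)$.

In Case II, put
\[
\ell=1\wedge\tfrac54|\chi_1|,\qquad
\varepsilon=\av{1\wedge\frac{(\zeta-\chi_1)^2}{\chi_1^2}}.
\]
On $B$, all points between $\zeta$ and $\chi_*$ have modulus in
$[3\ell/5,\ell]$. The definitions give
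\begin{equation}\label{eq:eps}
m(B^c)\le16\varepsilon,\qquad \av{(\zeta-\chi_*)1_B}=0,\qquad
\av{(\zeta-\chi_*)^21_B}\le\varepsilon\ell^2 ,
\end{equation}
and $(\chi_*-\chi_1)^2\le2\varepsilon\ell^2$. Hence
$\rho(\chi_*,\chi_1)\le C\varepsilon\ell^2/(\ell+\sqrt s)\le C\Lambda(\chi_1)$.

In both cases $m(|\zeta|\le\ell)\ge\frac12$ and $|\chi_*|\le\ell$. Thus
Lemma~\ref{lem:decay} applies to $\varphi$ and to $\varphi_*$, with the same set
$A$. By \eqref{eq:quasi} and \eqref{eq:median}, in both cases
\begin{equation}\label{eq:target}
\Lambda(\chi_*)+\frac{\varepsilon\ell^2}{\ell+\sqrt s}\lesssim R^* .
\end{equation}

\medskip\noindent(2) \emph{The first term of \eqref{eq:split}.}
Define
\[
Q(\xi)=\av{\frac{(\zeta-\chi_*)^2}{\big(1+|u|(|\zeta|+|\chi_*|)\big)^2}}.
\]
Since $\int e^{-csq}(1+|u|w)^{-2}d\xi\le C/(w+\sqrt s)$ for $w\ge0$, we have
\begin{equation}\label{eq:Q}
\int_\R e^{-csq}Q\,d\xi\le C\Lambda(\chi_*).
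\end{equation}
Lemma~\ref{lem:ker}(iv) gives $\av{|e_Y-e_*|^2}\le Cq^2Q$. We also have
$\av{|e_Y-e_*|^2}\le Cq\varepsilon$. In Case I this is Lemma~\ref{lem:ker}(i). In
Case II it follows from \eqref{eq:eps}, using part (iv) of that lemma on $B$ and
part (i) on $B^c$. Apply the first bound on $A$ and the second on $A^c$. By
Lemma~\ref{lem:decay}, \eqref{eq:Q} and \eqref{eq:target},
\[
\av{\|\varphi(e_Y-e_*)\|^2}
\lesssim\int_Ae^{-csq}Q\,d\xi+\varepsilon\int_{A^c}|\varphi|\frac{d\xi}q
\lesssim R^* .
\]
In Case I the left-hand side is $R^\Delta$, and the proof of
Theorem~\ref{thm:delta} gives $R^0\lesssim R^\Delta\lesssim R^*$. It remains to
bound the second term of \eqref{eq:split} in Case II.

\medskip\noindent(3) \emph{The second term on $A$.}
We use
\begin{equation}\label{eq:interp}
|\varphi-\varphi_*|\le s|\psi-\psi_*|\int_0^1|\varphi|^{1-\alpha}
|\varphi_*|^{\alpha}d\alpha .
\end{equation}
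By Lemma~\ref{lem:ker}, $|\psi-\psi_*|\le C(|u|+|\eta|)q\sqrt Q$ and
$|\eta+d_*|\le|\eta|+2|u|$. So on $A$,
\[
|\eta+d_*||\varphi-\varphi_*|\lesssim s(q+\eta^2)e^{-csq}q\sqrt Q
\lesssim e^{-csq/2}q\sqrt Q .
\]
By \eqref{eq:Q} and \eqref{eq:target}, the contribution of $A$ is
$\lesssim R^*$.

\medskip\noindent(4) \emph{The second term on $A^c$, when $\ell\le\frac12$ and
$|\eta|\ell\le1$.}
The definition of $P_\chi$ gives
$\partial_zP_\chi=(e^{i\xi z}-P_\chi)/(2\chi)$. Thus, for
$|\chi|\in[3\ell/5,\ell]$,
\[
|e_y|\le3|u|,\qquad|\partial_\chi e_y|\le\frac{C|u|}\ell,\qquad
|\partial_\chi^2e_y|\le\frac{Cq}\ell .
\]
In the same range, the $j$-th derivative of $y^{-1}-\eta$ in $\chi$ is at most
$C\ell^{-1-j}$ in modulus, for $j=0,1,2$. Since $\psi_y=(y^{-1}-\eta)e_y$ and
$1/\ell\le8|u|$ on $A^c$, we obtain $|\partial_\chi^2\psi_y|\le Cq/\ell^2$ there.
Also, $|\psi_y|\le2q+3|\eta u|\le Cq$ on $A^c$ for every $y$.

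On $B$, expand $\psi_Y$ to second order around $\chi_*$. The linear term averages
to zero, and \eqref{eq:eps} gives $|\psi-\psi_*|\le Cq\varepsilon$. By
\eqref{eq:interp} and Lemma~\ref{lem:phi},
\[
|\varphi-\varphi_*|\lesssim q\varepsilon\,s\int_0^1e^{-\alpha s|d_*|^2/4}d\alpha
\lesssim q\varepsilon\,\big(s\wedge|d_*|^{-2}\big).
\]
As $|\eta+d_*|^2(s\wedge|d_*|^{-2})\le2\delta+2$, it follows that
\[
|\eta+d_*|^2|\varphi-\varphi_*|^2\lesssim
q\varepsilon\,(|\varphi|+|\varphi_*|).
\]
By Lemma~\ref{lem:decay} and \eqref{eq:target}, the contribution of $A^c$ is
$\lesssim\varepsilon\ell^2/(\ell+\sqrt s)\lesssim R^*$.

\medskip\noindent(5) \emph{The second term on $A^c$, when $\ell>\frac12$ or
$|\eta|\ell>1$.}
Now $\Gamma=|\eta|+1/\ell$ satisfies $s\Gamma^2\le C\delta$. By
Lemma~\ref{lem:ker}, $|\eta+d_*|\le C\Gamma$, and
$|\partial_\chi\psi_y|\le C\Gamma|u|/\ell$ for $|\chi|\in[3\ell/5,\ell]$. We use
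this derivative bound on $B$, and $|\psi_y|\le2q+3|\eta u|$ on $B^c$. With
\eqref{eq:eps}, we obtain
\[
|\psi-\psi_*|\le C\big(\Gamma|u|\sqrt\varepsilon+q\varepsilon\big).
\]
Since $|\varphi-\varphi_*|\lesssim1\wedge s|\psi-\psi_*|$, this gives
\[
|\varphi-\varphi_*|^2\lesssim s^2\Gamma^2q\varepsilon+sq\varepsilon
\lesssim sq\varepsilon,
\qquad\text{and so}\qquad
|\eta+d_*|^2|\varphi-\varphi_*|^2\lesssim q\varepsilon .
\]
By Lemma~\ref{lem:decay}, the contribution of $A^c$ is
$\lesssim\varepsilon\ell$. Finally $\sqrt s\le C\sqrt\delta\,\ell$, so
$\varepsilon\ell\lesssim\varepsilon\ell^2/(\ell+\sqrt s)\lesssim R^*$.

\medskip
We have shown that $R^{y_*}\lesssim R^*$ for every $t<T$, with $y_*$ independent
of $t$ and $T$. Integrating in \eqref{eq:R} proves the theorem.
\end{proof}

\end{document}
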